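# Interpolated Policy Gradient Revisited: Bounding On-Policy and Off-Policy Bias with One Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolated policy gradient (IPG) methods combine on-policy samples with an off-policy critic, at the price of a biased objective. The main theorem of Gu et al. (2017) bounds this bias by the error of the critic and two KL divergences between policies. Existing proofs rest on a perturbation bound for state distributions. This paper gives a proof that needs no such bound. One telescoping sum writes the entire bias exactly as a discounted return of the current policy. The reward in this return has three terms, and they yield the three terms of the theorem. The proof is self-contained, covers the objectives with and without the control variate together, and gives the original constants. It also shows that the maximum divergences can be replaced by averages, and that monotonic improvement extends to every value of the interpolation parameter.

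## 1 Introduction

Policy optimization methods in reinforcement learning (RL) choose a new policy using data that was collected by older ones. The return of a candidate policy is hard to estimate from such data, so these methods optimize a local objective instead, and their guarantees depend on how far this objective can be from the true return (Kakade & Langford, 2002; Schulman et al., 2015). For the IPG family of Gu et al. (2017), the gap has three sources: the critic is inexact, some states come from an off-policy distribution, and the update changes the policy. Their Theorem 2 bounds all three.

We know of two proofs. The original one starts from the performance difference lemma, imports a bound on how quickly the state distributions of two policies drift apart, and reaches the general case through several intermediate objectives. Tomczak et al. (2019) rederive the inequality without the control variate. They treat the policy update with an exact identity, but still import a bound on state distributions for the off-policy term. Both proofs therefore need an identity for the return and, separately, a perturbation result for Markov chains.

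We show that a single identity is enough. The idea is to read the off-policy term as the return of the behavior policy when the critic's expected advantage is used as the reward. The off-policy term and the true improvement are then both expectations over the initial state, so they can be subtracted first and telescoped together. What remains compares the policies at one state and over one step.

## 2 Preliminaries

This section fixes the notation and recalls the two IPG objectives.

### 2.1 Returns and Value Functions

We consider a Markov decision process with discrete or continuous states and actions, bounded reward $r$, discount $\gamma\in[0,1)$, and initial state distribution $\rho_0$. Policies are stationary, functions are measurable, and $\|\cdot\|$ is the supremum norm. For a policy $\mu$ and a bounded function $h$ of the state, let

$$r_\mu(s)=\mathbb{E}_{a\sim\mu(\cdot|s)}[r(s,a)],\qquad (P_\mu h)(s)=\mathbb{E}_{a\sim\mu(\cdot|s)}\big[\mathbb{E}[h(s')\mid s,a]\big],$$

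where $s'$ is the next state. Since $P_\mu$ takes averages, $\|P_\mu h\|\le\|h\|$. The value function $V^\mu=\sum_{t\ge0}\gamma^tP_\mu^tr_\mu$ satisfies $V^\mu=r_\mu+\gamma P_\mu V^\mu$, and the return is $J(\mu)=\mathbb{E}_{\rho_0}[V^\mu]$. The unnormalized visitation measure $\rho^\mu$ has total mass $1/(1-\gamma)$ and is defined by

$$\mathbb{E}_{\rho^\mu}[h]=\mathbb{E}_{\rho_0}\Big[\sum_{t\ge0}\gamma^tP_\mu^th\Big].\tag{1}$$

### 2.2 Local Objectives for Interpolated Policy Gradient

Let $\tilde\pi$ be the current policy, $\pi$ a candidate policy, $\beta$ the behavior policy, and $Q_w$ any critic. The true and estimated advantages of $\tilde\pi$ are

$$
\begin{aligned}
A^{\tilde\pi}(s,a)&=r(s,a)+\gamma\,\mathbb{E}[V^{\tilde\pi}(s')\mid s,a]-V^{\tilde\pi}(s),\\
A_w^{\tilde\pi}(s,a)&=Q_w(s,a)-\mathbb{E}_{\tilde\pi}[Q_w(s,\cdot)].
\end{aligned}
$$

We abbreviate their means under $\pi$ as

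$$f(s)=\bar A^{\pi,\tilde\pi}(s)=\mathbb{E}_\pi[A^{\tilde\pi}(s,\cdot)],\qquad g(s)=\bar A_w^{\pi,\tilde\pi}(s)=\mathbb{E}_\pi[A_w^{\tilde\pi}(s,\cdot)].$$

The bounds involve $\max_s|g(s)|$, which is taken to be finite. For $\nu\in[0,1]$, the IPG objectives without and with the control variate (CV) are

$$
\begin{aligned}
\tilde J^{\beta,\nu}(\pi,\tilde\pi)&=J(\tilde\pi)+(1-\nu)\,\mathbb{E}_{\rho^{\tilde\pi}}[f]+\nu\,\mathbb{E}_{\rho^\beta}[g],\\
\tilde J^{\beta,\nu,CV}(\pi,\tilde\pi)&=J(\tilde\pi)+(1-\nu)\,\mathbb{E}_{\rho^{\tilde\pi}}[f-g]+\mathbb{E}_{\rho^\beta}[g].
\end{aligned}\tag{2}
$$

Gu et al. (2017) write these with a Monte Carlo estimate $\hat A^{\tilde\pi}$ inside the expectation. As in their proof, it is replaced here by its conditional mean $A^{\tilde\pi}$. We write $\tilde J$ for either objective and $b$ for the coefficient of its last term, so that $b=\nu$ without the control variate and $b=1$ with it.

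Finally, $D_{KL}^{\max}(\mu,\mu')=\max_sD_{KL}(\mu(\cdot|s),\mu'(\cdot|s))$. Maxima are read as suprema, and $0\cdot\infty=0$.

## 3 The Bias as a Discounted Return

Our argument uses two functions of the state,

$$u=V^\pi-V^{\tilde\pi},\qquad v=\sum_{t\ge0}\gamma^tP_\beta^t\,g.\tag{3}$$

The first is the true improvement from each starting state. The second is the value function of $\beta$ for the reward $g$. Telescoping $u-bv$ along the trajectories of $\tilde\pi$ gives, as Section 7.2 shows,

$$J(\pi)-\tilde J=\mathbb{E}_{\rho^{\tilde\pi}}\Big[\underbrace{\nu(f-g)}_{\text{critic error}}+\underbrace{b\gamma(P_{\tilde\pi}-P_\beta)v}_{\text{off-policy sampling}}+\underbrace{\gamma(P_\pi-P_{\tilde\pi})u}_{\text{policy update}}\Big].\tag{4}$$

Only one visitation measure appears on the right, and the bounds use nothing about it except its total mass.

### 3.1 Relationship to Prior Proofs

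Table 1 lists what each proof needs. We include the shortened form of the original proof that results from substituting the perturbation lemma of Achiam et al. (2017).

| Proof | Identity for the return | Bound on state distributions |
|---|---|---|
| Gu et al. (2017) | Performance difference lemma | Lemma of Kahn et al. (2016), summed over time, used twice |
| The same, shortened | Performance difference lemma | Lemma 3 of Achiam et al. (2017), used twice |
| Tomczak et al. (2019) | Exact error of the on-policy objective | Lemma 3 of Achiam et al. (2017), for the off-policy term |
| This paper | Eq. 4 | None |

Table 1: Ingredients in proofs of the IPG bound. To reach the KL form, each also needs an inequality between the $L_1$ distance and the KL divergence of two action distributions.

Eq. 4 costs one telescoping sum, as the performance difference lemma does. That lemma, however, leaves the differences $\rho^\pi-\rho^{\tilde\pi}$ and $\rho^{\tilde\pi}-\rho^\beta$ to be estimated, by a coupling argument or by expanding a difference of inverse operators. After Eq. 4 this stage is absent. The horizon enters through the sizes of $u$ and $v$, which can be read off their Bellman equations.

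## 4 Theoretical Analysis

We now state the two theorems of Gu et al. (2017), with their numbering and constants, followed by a refinement. The proofs are in Sections 7 and 8 and rely on no outside result.

### 4.1 $\nu=0$: Off-Policy Sampling in the Control Variate

**Theorem 1** (Gu et al., 2017)**.** *Let $\epsilon=\max_s|\bar A_w^{\pi,\tilde\pi}(s)|$ and $\zeta=\max_s|\bar A^{\pi,\tilde\pi}(s)|$. Then*

$$\big|J(\pi)-\tilde J^{\beta,\nu=0,CV}(\pi,\tilde\pi)\big|\le\frac{2\gamma}{(1-\gamma)^2}\Big(\epsilon\sqrt{D_{KL}^{\max}(\tilde\pi,\beta)}+\zeta\sqrt{D_{KL}^{\max}(\pi,\tilde\pi)}\Big).$$

The accuracy of the critic plays no role here, because the first term of Eq. 4 vanishes when $\nu=0$. In our treatment this case needs no proof of its own.

### 4.2 General Bounds

**Theorem 2** (Gu et al., 2017)**.** *Let $\epsilon,\zeta$ be as above, and let $\delta=\max_{s,a}|A^{\tilde\pi}(s,a)-A_w^{\tilde\pi}(s,a)|$. For every $\nu\in[0,1]$,*

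$$\big|J(\pi)-\tilde J^{\beta,\nu}(\pi,\tilde\pi)\big|\le\frac{\nu\delta}{1-\gamma}+\frac{2\gamma}{(1-\gamma)^2}\Big(\nu\epsilon\sqrt{D_{KL}^{\max}(\tilde\pi,\beta)}+\zeta\sqrt{D_{KL}^{\max}(\pi,\tilde\pi)}\Big),$$

$$\big|J(\pi)-\tilde J^{\beta,\nu,CV}(\pi,\tilde\pi)\big|\le\frac{\nu\delta}{1-\gamma}+\frac{2\gamma}{(1-\gamma)^2}\Big(\epsilon\sqrt{D_{KL}^{\max}(\tilde\pi,\beta)}+\zeta\sqrt{D_{KL}^{\max}(\pi,\tilde\pi)}\Big).$$

The three terms in each bound correspond, in order, to the three terms of Eq. 4.

### 4.3 Average Divergences and Monotonic Policy Improvement

For $\nu\delta>0$, the bounds of Theorem 2 remain positive at $\pi=\tilde\pi$, although the bias there is zero. Gu et al. (2017) prove monotonic improvement for $\nu=0$, where this issue does not arise. Estimating Eq. 4 state by state removes the restriction. Define the on-policy average

$$\bar D_{KL}(\mu,\mu')=(1-\gamma)\,\mathbb{E}_{\rho^{\tilde\pi}}\big[D_{KL}(\mu(\cdot|s),\mu'(\cdot|s))\big]\le D_{KL}^{\max}(\mu,\mu').$$

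**Corollary 1.** *For either objective and every $\nu\in[0,1]$, we have $|J(\pi)-\tilde J(\pi,\tilde\pi)|\le B(\pi)$, where*

$$B(\pi)=\frac{\nu\delta}{1-\gamma}\min\Big\{1,\,2\sqrt{\bar D_{KL}(\pi,\tilde\pi)}\Big\}+\frac{2\gamma}{(1-\gamma)^2}\Big(b\epsilon\sqrt{\bar D_{KL}(\tilde\pi,\beta)}+\zeta\sqrt{\bar D_{KL}(\pi,\tilde\pi)}\Big).$$

*If $\pi$ maximizes $\tilde J(\cdot,\tilde\pi)-B(\cdot)$ over a set of policies containing $\tilde\pi$, then $J(\pi)\ge J(\tilde\pi)$. Both statements remain true with $D_{KL}^{\max}$ in place of $\bar D_{KL}$.*

The case $\nu=0$, $b=1$ with maximum divergences is the guarantee for Algorithm 2 of Gu et al. (2017). Like that algorithm, the update is idealized, since evaluating $B$ requires the true advantages.

## 5 Related Work

Bounds on local objectives go back to Kakade & Langford (2002), and were developed by Pirotta et al. (2013), Schulman et al. (2015) and Achiam et al. (2017). The closest work to ours is Tomczak et al. (2019). Their exact expression for the error of the on-policy objective is the case $\nu=b=0$ of Eq. 4, written with action values. Tang et al. (2020) give related expansions of higher order. Our contribution is to bring the off-policy term into the same telescoping sum, which removes the remaining comparison of state distributions from the proof.

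The individual tools are standard. The telescoping identity in Eq. 5 underlies the performance difference lemma and appears in Achiam et al. (2017). Comparing two Markov chains through a value function is the adjoint of comparing their visitation measures, and is familiar from performance potentials (Cao & Chen, 1997) and from modern proofs of the simulation lemma of Kearns & Singh (2002). Nachum et al. (2019) write a function as a Bellman residual to turn a visitation expectation into an initial-state expectation, as we do with $g$. Eq. 6 is the classical comparison through the Hellinger distance (Tsybakov, 2009, Section 2.4).

Corollary 1 also has precedents. Average divergences were obtained for the on-policy objective by Achiam et al. (2017), and the improvement step is the minorization argument used by Schulman et al. (2015). Iwaki & Asada (2017) prove monotonic improvement from mixed on- and off-policy samples with exact advantages, and Vaswani et al. (2023) study improvement with an inexact critic for a different objective. In the finite-horizon setting, Li et al. (2025) use the chain rule for KL divergence to improve the dependence on the horizon. We do not pursue that direction, and do not claim that the bounds above are optimal.

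## 6 Discussion

We have shown that the bias of every IPG objective is a discounted return of the current policy, and that the bounds of Gu et al. (2017) follow by bounding the reward in this return. Since Eq. 4 is an equality, it also shows where the bounds are loose. For example, off-policy sampling contributes only when $\beta$ and $\tilde\pi$ lead to next states with different expected values of $v$, however large their KL divergence may be. Whether an estimate of $v$ could be used to correct this bias in practice is a question we leave open.

## 7 Proof for Theorems 1 and 2

### 7.1 Two elementary facts

Let $h$ be bounded. Applied to $h-\gamma P_{\tilde\pi}h$, the series in Eq. 1 telescopes, so

$$\mathbb{E}_{\rho_0}[h]=\mathbb{E}_{\rho^{\tilde\pi}}[h-\gamma P_{\tilde\pi}h].\tag{5}$$

Next, let $p,q$ be probability densities with respect to a common measure. By Cauchy–Schwarz, $\int(\sqrt p+\sqrt q)^2\le4$, and $1-x\le-\log x$,

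$$\Big(\int|p-q|\Big)^2\le4\int(\sqrt p-\sqrt q)^2=8\,\mathbb{E}_p\big[1-\sqrt{q/p}\,\big]\le4D_{KL}(p,q).\tag{6}$$

The numbers $(P_\mu h)(s)$ and $(P_{\mu'}h)(s)$ are averages of the same function of the action, and this function is bounded by $\|h\|$. Hence

$$\big|(P_\mu-P_{\mu'})h(s)\big|\le2\|h\|\sqrt{D_{KL}(\mu(\cdot|s),\mu'(\cdot|s))}.\tag{7}$$

### 7.2 Main proof

*Proof.* The functions $u,v$ of Eq. 3 are bounded and satisfy

$$u=f+\gamma P_\pi u,\qquad v=g+\gamma P_\beta v.\tag{8}$$

The first equation follows by substituting $r_\pi=V^\pi-\gamma P_\pi V^\pi$ into $f=r_\pi+\gamma P_\pi V^{\tilde\pi}-V^{\tilde\pi}$. The second is immediate from the series for $v$. Taking norms gives $\|u\|\le\zeta/(1-\gamma)$ and $\|v\|\le\epsilon/(1-\gamma)$.

Apply Eq. 5 to $h=u-bv$, and use Eq. 8:

$$
\begin{aligned}
J(\pi)-J(\tilde\pi)-b\,\mathbb{E}_{\rho^\beta}[g]&=\mathbb{E}_{\rho_0}[u-bv]\\
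&=\mathbb{E}_{\rho^{\tilde\pi}}\big[f-bg+b\gamma(P_{\tilde\pi}-P_\beta)v+\gamma(P_\pi-P_{\tilde\pi})u\big].
\end{aligned}
$$

For both $b=\nu$ and $b=1$, the middle term of Eq. 2 equals $\mathbb{E}_{\rho^{\tilde\pi}}[f-bg-\nu(f-g)]$. Subtracting it from both sides gives Eq. 4.

By the definition of $\delta$ and by Eq. 7, the three terms in Eq. 4 have absolute value at most

$$\nu\delta,\qquad\frac{2\gamma\,b\epsilon}{1-\gamma}\sqrt{D_{KL}^{\max}(\tilde\pi,\beta)},\qquad\frac{2\gamma\,\zeta}{1-\gamma}\sqrt{D_{KL}^{\max}(\pi,\tilde\pi)}$$

at every state. Since $\rho^{\tilde\pi}$ has mass $1/(1-\gamma)$, both inequalities of Theorem 2 follow. Theorem 1 is the case $\nu=0$, $b=1$. $\square$

*Remark.* Bounded rewards serve only to make $u$ well defined and bounded. Gu et al. (2017) leave such conditions implicit, and start from the identity $J(\pi)-J(\tilde\pi)=\mathbb{E}_{\rho^\pi}[f]$ with $\zeta$ finite. In any problem with unbounded rewards where that starting point is valid, the proof above applies with $u=\sum_{t\ge0}\gamma^tP_\pi^tf$, so no generality is lost.

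## 8 Proof for Corollary 1

*Proof.* Both $A^{\tilde\pi}(s,\cdot)$ and $A_w^{\tilde\pi}(s,\cdot)$ have mean zero under $\tilde\pi(\cdot|s)$. Thus, in addition to $|f-g|\le\delta$, Eq. 6 gives

$$|f(s)-g(s)|=\big|(\mathbb{E}_\pi-\mathbb{E}_{\tilde\pi})[A^{\tilde\pi}(s,\cdot)-A_w^{\tilde\pi}(s,\cdot)]\big|\le2\delta\sqrt{D_{KL}(\pi(\cdot|s),\tilde\pi(\cdot|s))}.$$

Use either bound for the first term of Eq. 4, and use Eq. 7 for the other two without maximizing over $s$. Jensen's inequality for the probability measure $(1-\gamma)\rho^{\tilde\pi}$ moves each expectation inside its square root, which gives $|J(\pi)-\tilde J(\pi,\tilde\pi)|\le B(\pi)$.

When the candidate is $\tilde\pi$ itself, $f=g=0$, so $\tilde J(\tilde\pi,\tilde\pi)=J(\tilde\pi)$ and $B(\tilde\pi)=0$. A maximizer $\pi$ therefore satisfies

$$J(\pi)\ge\tilde J(\pi,\tilde\pi)-B(\pi)\ge\tilde J(\tilde\pi,\tilde\pi)-B(\tilde\pi)=J(\tilde\pi).$$

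Replacing $\bar D_{KL}$ by $D_{KL}^{\max}$ can only increase $B$ and keeps $B(\tilde\pi)=0$, so both conclusions persist. $\square$
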